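\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\begin{document}
\title{Endmember detection at the optimal noise level when the noise distribution is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polynomial time method is given for finding the pure spectra in a data matrix whose columns are dominated by noise. The mixed pixels are arbitrary, and the noise may be heavy tailed and follow a different unknown distribution at every pixel. Suppose each pixel is scanned $L$ times with noise variance at most $\sigma^2$ in every direction. We compute at most $2/\alpha$ vectors that approximate, to distance $\eta$, every spectrum shared by a fraction $\alpha$ of the pixels, once $L$ is of order $\log(2/\alpha)/\log(1+\eta^2/\sigma^2)$. We prove that this number of scans is optimal up to a constant factor at every signal to noise ratio. We also show that one scan suffices if the noise is independent between bands and no band has large leverage. For separable non-negative matrix factorization with $r$ well conditioned endmembers and polynomially many pixels, this raises the tolerable noise level from a negative power of $r$ to the optimal order $1/\sqrt{\log r}$.
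\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{S}{electing} a dictionary from the data itself has become a standard way of making non-negative matrix factorization (NMF) both tractable and physically meaningful. Esser, M\"oller, Osher, Sapiro and Xin \cite{EMOSX} showed that a convex $l_{1,\infty}$ model selects the right columns from distinct, noise free data, and that it is stable as the noise tends to zero. They also identified the obstacle in real data. An endmember occurs in many pixels, and once noise is added it is hard to tell which columns are copies of each other. They treated this step with a clustering heuristic. In this work we determine, up to constant factors, how much noise the step can tolerate, and we reach that limit in polynomial time without knowing the distribution of the noise.

The paper is arranged as follows. The rest of the introduction states the problem, outlines the results and reviews earlier work. Section \ref{sec:method} develops the detection method. Section \ref{sec:scans} proves its guarantee and gives the matching lower bound. Section \ref{sec:select} turns the output into a dictionary of endmembers, and Section \ref{sec:single} extends the results to images that are recorded only once. Three proofs are placed in the appendix.

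\subsection{Summary of the problem and its geometry}
\label{sec:model}
Pixels are drawn independently from an unknown population. Each has a hidden state $\theta$, which determines its clean spectrum $z\in\R^m$ and the distributions of its noise. We observe $L$ {\it scans} $y_1,\dots,y_L$ of the pixel. Given $\theta$ they are independent, with
\begin{equation}
\label{eq:model}
\E[y_j\mid\theta]=z,\qquad \mathrm{Cov}(y_j\mid\theta)\preceq\sigma^2I .
\end{equation}
The scans need not be identically distributed. Only the bound $\sigma>0$ is known.

Let $\eta>0$ be the desired accuracy, let $0<\alpha\leq1$, and put $\rho=c_0\eta$ for a small absolute constant $c_0$. A vector $a$ is called {\it dense} if
\[ \Prob(\|z-a\|\leq\rho)\geq\alpha , \]
and pixels with $\|z-a\|\leq\rho$ are called {\it pure} for $a$. The task is to find a short list that comes within $\eta$ of every dense vector. The other pixels may be mixtures or outliers in any arrangement. In separable NMF all clean spectra lie in the convex hull of $r$ endmembers, and we use the pixel purity assumption in the form that each endmember is dense.

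Geometrically, the noise in a scan can have length $\sigma\sqrt m$, while we want errors that do not grow with $m$. Distances between columns then say very little. Noise is small along any one direction, but the useful directions point to the spectra we are trying to find.

The sampling assumption covers a fixed image with $d$ pixels and independent noise. If the method draws $n$ of these pixels at random, it draws one twice with probability at most $n^2/d$.

\subsection{The proposed approach}
Our main result, Theorem \ref{thm:main}, finds a list of at most $2/\alpha$ vectors in polynomial time whenever $L$ is at least a constant times
\begin{equation}
\label{eq:Lstar}
L_*=\left\lceil\frac{\log(2/\alpha)}{\log(1+\eta^2/\sigma^2)}\right\rceil .
\end{equation}
By Theorem \ref{thm:lower}, no method that uses polynomially many pixels improves on this by more than a constant factor, whatever its running time. Theorem \ref{thm:single} obtains error $O(\sigma\sqrt{\log(2/\alpha)})$ from one scan with independent bands. This is the best possible order even for Gaussian noise, and we obtain it from a variance bound alone.

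The method works with tensor products of scans, whose mean $z^{\otimes t}$ does not depend on the noise distribution. These tensors are too large to store, so we compress them one factor at a time. Since the clean spectra are arbitrary, their moments need have neither low rank nor small trace. We enforce a small trace by discarding pixels, and a small ball inequality shows that this works for every noise distribution satisfying (\ref{eq:model}). The compressed tensor is then contracted with the scans of a single pixel along a binary tree. This produces a low dimensional subspace in which that pixel can be denoised. A vote among the pixels keeps the list of candidates short.

\subsection{Applications and related work}
\subsubsection{Sources of scans}
NMR spectra are usually acquired by repeated scans. In text mining, each word of a document is a scan of its word distribution. Poisson counts with means at most $\sigma^2$ can be turned into $L$ independent scans of variance at most $L\sigma^2$, by assigning each photon to a random scan and multiplying by $L$. For such data Theorem \ref{thm:main} gives error $O(\sigma\sqrt{\log(2/\alpha)})$ from one exposure.

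\subsubsection{Separable NMF}
Let $\omega$ be the smallest distance from an endmember to the convex hull of the others. Guarantees that bound the noise column by column \cite{AGKM,GV,GL} require $\sigma=O(\omega/\sqrt m)$ for white noise, or $O(\omega/\sqrt r)$ after projection onto the signal subspace. Several methods average many nearly pure pixels \cite{BK,JKMTW,PLNG}. Bhattacharyya, Kannan and Kumar \cite{BKK} recover the vertices of a well conditioned polytope when $\sigma$ is below a constant times $\omega\sqrt{\alpha/r}$. Their noise may be adversarial, subject to a spectral norm bound. We assume independence and tolerate $\sigma$ of order $\omega/\sqrt{\log(2/\alpha)}$.

\subsubsection{List decoding and mixture models}
Our task is a form of list decodable mean estimation. Averaging the scans and applying the method of \cite{CSV} gives error about $\sigma/\sqrt{\alpha L}$. For $\eta=\sigma$ this takes about $1/\alpha$ scans, where (\ref{eq:Lstar}) is logarithmic. Under higher moment assumptions, the methods of \cite{DKS,KSS} reach polylogarithmic error in quasi-polynomial time. These three papers allow fully adversarial outliers, while our outliers obey (\ref{eq:model}).

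The closest polynomial time results concern finite mixtures of translates of one known distribution. They are due to Liu and Li \cite{LL} and Diakonikolas and Kane \cite{DK}; see also \cite{TH} for Gaussian density estimation. We take the nested compression of tensor powers from \cite{LL,DK}. Reducing the dimension $D$ repeatedly by making a trace of order $\sqrt D$ is an idea of Diakonikolas, Iakovidis, Kane and Pittas \cite{DIKP}, who use it for standard Gaussian noise when most clean points coincide. Contraction with noisy vectors is familiar from tensor decomposition \cite{MSS}, and shortening a list by pairwise tests appears in \cite{DKS}. To our knowledge the filter for unknown noise, the branching contraction and the bound (\ref{eq:Lstar}) are new.

\section{Detection of dense spectra}
\label{sec:method}
Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. Unless stated otherwise, polynomial means polynomial in $m$, $1/\alpha$ and $1/\delta$ with an absolute exponent, where $\delta$ is the allowed failure probability. We count eigendecompositions and convex programs as polynomial time operations and ignore rounding. Every step uses fresh pixels.

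\subsection{Parameters and normalization}
\label{sec:normal}
Put $\lambda=\eta/\sigma$. In this section $\lambda\geq\lambda_0$, where $\lambda_0$ is a large absolute constant chosen after all the others. Let $\epsilon=1/50$. Fix $\gamma\in(0,1/2)$ so small that the left side of
\begin{equation}
\label{eq:beta}
(e/\gamma)^{\gamma}(1-\epsilon^2)^{1/4}=(1-\beta)^2
\end{equation}
is less than one, and let this equation define $\beta\in(0,\epsilon^2]$. We take $c_0=\beta/168$. Let $t$ be the smallest positive integer with
\begin{equation}
\label{eq:t}
(1-\beta)^t\leq1/8,\qquad \lambda^{-\gamma t/4}\leq\alpha/8 .
\end{equation}
Then $t=O(1+\log(2/\alpha)/\log\lambda)$, so $C^t$ is polynomial for every constant $C$. We will use $10t$ scans per pixel.

Suppose we have a candidate $b$ and a radius $R\geq\eta/2$, and that some dense $a$ satisfies $R/14<\|a-b\|\leq R$. A geometric grid in $[R/14,3R/2]$ with a constant number of points contains a length $\ell$ such that
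\[ 1-2\beta/3\leq\|a-b\|/\ell\leq1-\beta/3 . \]
The method tries every grid point, and we analyze this one. Replace each scan $y_j$ by $(y_j+\sigma g_j-b)/\ell$, where the $g_j$ are independent standard Gaussian vectors, and replace $z$ and $a$ by $(z-b)/\ell$ and $(a-b)/\ell$. We use these coordinates until Lemma \ref{lem:refine}. With $s=\sqrt2\sigma/\ell\leq40/\lambda$, every pixel satisfies
\begin{equation}
\label{eq:H}
\tfrac12H\preceq\E[y_jy_j^T\mid\theta]\preceq H,\qquad H=zz^T+s^2I .
\end{equation}
Since $\rho/\ell\leq\beta/6$ and $s^2\leq\beta/6$, pixels that are pure for $a$ satisfy
\begin{equation}
\label{eq:pure}
\|z\|^2+s^2\leq1,\qquad \langle z,a\rangle/\|a\|\geq1-\beta .
\end{equation}
Write $\E_a$ and $\Prob_a$ for conditioning on the pixel being pure for $a$, and let $\psi=\E_a[z^{\otimes t}]$. Taking the inner product with $(a/\|a\|)^{\otimes t}$ shows that $\|\psi\|\geq(1-\beta)^t$.

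\subsection{Data reduction in tensor space}
We want to map $(\R^m)^{\otimes t}$ to a space of polynomial dimension without losing $\psi$. The following inequality, proved in the appendix, takes the place of any knowledge of the noise.

\begin{lemma}
\label{lem:small}
Let $y_1,\dots,y_n$ be independent. Suppose each is the sum of a random vector with arbitrary mean and covariance at most $\tau^2I$, and an independent $N(0,\tau^2I)$ vector. If $q(y_1,\dots,y_n)$ is real valued, linear in each argument and $\E q^2>0$, then
\[ \Prob(|q|\leq x)\leq7^nx^{1/2}(\E q^2)^{-1/4}\qquad\text{for all }x>0 . \]
\end{lemma}

Suppose $j\leq t$ and we have a map $F:(\R^m)^{\otimes j}\to\R^D$ with orthonormal rows. We show how to halve $D$. From the scans of a pixel form ten disjoint groups of size $j$, and let $\Phi_1,\dots,\Phi_{10}$ be the images under $F$ of their tensor products. Given $\theta$, these are independent with mean $\phi=Fz^{\otimes j}$. Put $G=FH^{\otimes j}F^T$ and $h=\|G\|_F>0$. By (\ref{eq:H}),
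\[ 2^{-j}G\preceq\E[\Phi_i\Phi_i^T\mid\theta]\preceq G . \]
Hence the inner products $q_i=\langle\Phi_{2i-1},\Phi_{2i}\rangle$, $i=1,\dots,4$, satisfy $4^{-j}h^2\leq\E[q_i^2\mid\theta]\leq h^2$.

We {\it accept} the pixel if $|q_i|\leq4\sqrt D$ for all four values of $i$. Let $w$ be the probability of acceptance given $\theta$. A pure pixel has $G\preceq I$ by (\ref{eq:pure}), so $h^2\leq D$ and Markov's inequality gives $w\geq3/4$. For an arbitrary pixel, we apply Lemma \ref{lem:small} to the four independent tests and get $w\leq16\cdot7^{8j}4^jD/h^2$. Thus
\begin{equation}
\label{eq:key}
wh^2\leq B^2D,\qquad B=4(2\cdot7^4)^t .
\end{equation}

Acceptance does not involve the last two groups. Therefore
\begin{equation}
\label{eq:M}
M:=\E[1_{\rm accept}\Phi_9\Phi_{10}^T]=\E[w\,\phi\phi^T]\succeq\tfrac34\alpha\,\E_a[\phi\phi^T].
\end{equation}
We have $\|\phi\|^2\leq\|G\|\leq h$, $w\leq\sqrt w$ and $(\tr G)^2\leq Dh^2$. So (\ref{eq:key}) gives
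\[ \tr M\leq B\sqrt D,\qquad \E\|1_{\rm accept}\Phi_9\Phi_{10}^T\|_F^2\leq\E[w(\tr G)^2]\leq B^2D^2 . \]
Notice that both bounds hold for every distribution of clean spectra.

Let $\hat M$ be the symmetrized average of $1_{\rm accept}\Phi_9\Phi_{10}^T$ over $\lceil D^3/\delta'\rceil$ pixels. With probability at least $1-\delta'$ we have $\|\hat M-M\|\leq B/\sqrt D$. Keep the leading $\lfloor D/2\rfloor$ eigenvectors of $\hat M$ and replace $F$ by its coordinates along them. The new map again has orthonormal rows. Let $Q$ project onto the discarded eigenvectors. Eigenvalue number $\lfloor D/2\rfloor+1$ of $M$ is at most $2B/\sqrt D$, so Weyl's inequality gives $\|QMQ\|\leq4B/\sqrt D$. By (\ref{eq:M}),
\begin{equation}
\label{eq:loss}
\|\E_a[Q\phi\phi^TQ]\|\leq\frac{6B}{\alpha\sqrt D}.
\end{equation}

We measure the damage on the tensor $(F\otimes I)\psi=\E_a[\phi\otimes z^{\otimes(t-j)}]$. Its squared norm drops by $\sum_i\|\E_a[\zeta_iQ\phi]\|^2$, where the $\zeta_i$ are the entries of $z^{\otimes(t-j)}$. By the Cauchy--Schwarz inequality, term $i$ is at most $\E_a\zeta_i^2$ times the left side of (\ref{eq:loss}). Since $\sum_i\zeta_i^2\leq1$ for pure pixels, the drop is at most $6B/(\alpha\sqrt D)$.

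Now set $D_*=(48tB4^t/\alpha)^2$, so that $\sqrt{D_*}\leq C_1^t/\alpha$ for an absolute constant $C_1$. Start with $F_0=1$. For $j=1,\dots,t$, form $F_{j-1}\otimes I_m$ and halve its output dimension until that is at most $D_*$. The result has the form
\begin{equation}
\label{eq:chain}
F_j=V_j(F_{j-1}\otimes I_m)
\end{equation}
with an explicit matrix $V_j$ of polynomial size, so it can be applied to a product of vectors in polynomial time. For each $j$, the values of $D^{-1/2}$ at the halving steps sum to at most $4D_*^{-1/2}$. The total drop is therefore at most
\[ \frac{24tB}{\alpha\sqrt{D_*}}=\tfrac124^{-t}\leq\tfrac12(1-\beta)^{2t}. \]
There are at most $t(1+\log_2m)$ halving steps, and we let $\delta'$ be $\delta$ divided by this number. This proves the next lemma.

\begin{lemma}
\label{lem:compress}
With polynomially many pixels and operations we obtain a map $F=F_t$ of the form (\ref{eq:chain}) with at most $D_*$ orthonormal rows. With probability at least $1-\delta$ it satisfies $\|F\psi\|\geq\frac12(1-\beta)^t$.
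\end{lemma}

\subsection{Refinement of a candidate}
Fix such an $F$ and take a new pixel. We build a binary tree of depth $t$. A node at depth $j$ carries vectors $u_1,\dots,u_j$. If $j<t$, define the positive semidefinite $m\times m$ matrix $\Gamma$ of the node by
\[ y^T\Gamma y=\|F(u_1\otimes\cdots\otimes u_j\otimes y\otimes\,\cdot\,)\|_F^2 . \]
Its trace is $\|F(u_1\otimes\cdots\otimes u_j\otimes\,\cdot\,)\|_F^2$. Let $P$ project onto the leading $\min(m,\lceil1/s\rceil)$ eigenvectors of $\Gamma$, and let $Q=I-P$. Then $\|Q\Gamma Q\|\leq s\tr\Gamma$. The two children append $u_{j+1}=Py_{j+1}$ and $u_{j+1}=Qy_{j+1}$, which we call a $P$-step and a $Q$-step. Every node of depth less than $t$ proposes the candidate $Py_{t+1}$.

The matrices $\Gamma$ can be computed without forming $F$. Put $Z_t=I$ and $Z_{j-1}=\sum_{i=1}^m(I\otimes e_i)^TV_j^TZ_jV_j(I\otimes e_i)$. With $f=F_j(u_1\otimes\cdots\otimes u_j)$ we have $y^T\Gamma y=(f\otimes y)^TV_{j+1}^TZ_{j+1}V_{j+1}(f\otimes y)$. The whole tree thus takes polynomial time.

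Call a node {\it successful} if $\|Qz\|\leq\epsilon$, and let $\mathcal S$ be the event that some node is successful. To bound $\Prob_a(\mathcal S)$ from below, consider the unit tensor $v=F^TF\psi/\|F\psi\|$ and the random variable
\[ W=\langle v,y_1\otimes\cdots\otimes y_t\rangle . \]
By (\ref{eq:H}) and (\ref{eq:pure}), $\E_aW=\|F\psi\|$ and $\E_aW^2\leq1$. For a leaf $\pi$ let $U_\pi=u_1\otimes\cdots\otimes u_t$. Summing over the tree from the bottom up gives $\sum_\pi U_\pi=y_1\otimes\cdots\otimes y_t$. We treat two kinds of leaves separately. In both cases we condition on the state of a pure pixel and on the earlier scans, which fixes $P$ and $Q$.

First consider a leaf with at least $\gamma t$ $Q$-steps. Along its path follow the quantity $\|F(u_1\otimes\cdots\otimes u_j\otimes\,\cdot\,)\|_F^2$, which starts at a value of at most $D_*$. A $P$-step does not increase it in expectation, because $H\preceq I$. After a $Q$-step its conditional expectation is at most
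\[ z^TQ\Gamma Qz+s^2\tr\Gamma\leq2s\tr\Gamma . \]
Hence $\E_a\langle v,U_\pi\rangle^2\leq\E_a\|FU_\pi\|^2\leq D_*(2s)^{\gamma t}$. The sum of $\E_a|\langle v,U_\pi\rangle|$ over these leaves is at most
\begin{equation}
\label{eq:manyQ}
2^t\,\frac{C_1^t}{\alpha}\Big(\frac{80}{\lambda}\Big)^{\gamma t/2}
\leq\frac18\Big(2C_1\,80^{\gamma/2}\lambda^{-\gamma/4}\Big)^t\leq\frac18(1-\beta)^t ,
\end{equation}
by (\ref{eq:t}) and the choice of $\lambda_0$.

Each remaining leaf has at least $t/2$ $P$-steps. Let $\chi_\pi$ be the indicator that none of its ancestors is successful. This time follow $\|v(u_1,\dots,u_j,\cdot)\|^2$, the squared norm of the partial contraction of $v$, and set it to zero once a successful node is met. It starts at one, and a step multiplies it in conditional expectation by at most the operator norm of $\E[u_{j+1}u_{j+1}^T]$. This norm is always at most one. For a $P$-step at an unsuccessful node it is at most
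\[ \|Pz\|^2+s^2=\|z\|^2+s^2-\|Qz\|^2\leq1-\epsilon^2 . \]
So $\E_a[\chi_\pi\langle v,U_\pi\rangle^2]\leq(1-\epsilon^2)^{t/2}$. There are at most $(e/\gamma)^{\gamma t}$ such leaves. By (\ref{eq:beta}) and (\ref{eq:t}), the sum of $\E_a[\chi_\pi|\langle v,U_\pi\rangle|]$ over them is at most
\begin{equation}
\label{eq:fewQ}
(1-\beta)^{2t}\leq\tfrac18(1-\beta)^t .
\end{equation}

Outside $\mathcal S$ every $\chi_\pi$ equals one. Using the Cauchy--Schwarz inequality on $\mathcal S$, and (\ref{eq:manyQ}) and (\ref{eq:fewQ}) outside it, we get
\[ \tfrac12(1-\beta)^t\leq\E_aW\leq\sqrt{\Prob_a(\mathcal S)}+\tfrac14(1-\beta)^t . \]
Thus $\Prob_a(\mathcal S)\geq4^{-t-2}$.

The tree does not depend on $y_{t+1}$. At a successful node, $\|P(y_{t+1}-z)\|^2$ has conditional mean at most $\lceil1/s\rceil s^2\leq2s$. With conditional probability at least $1/2$, therefore,
\[ \|Py_{t+1}-a\|\leq2\sqrt s+\epsilon+\beta/6\leq2\epsilon . \]
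In the original coordinates this distance is at most $2\epsilon\ell\leq3\epsilon R<R/14$. A new pixel yields such a candidate with probability at least $\alpha4^{-t-3}$, so polynomially many pixels suffice. We collect all candidates for all grid values of $\ell$, and add $b$ to cover the case $\|a-b\|\leq R/14$. We have arrived at the following statement.

\begin{lemma}
\label{lem:refine}
Given $b$ and $R\geq\eta/2$, we can compute a list of polynomial length with polynomially many pixels and operations. For each fixed dense $a$ with $\|a-b\|\leq R$, the list contains a vector within $R/14$ of $a$ with probability at least $1-\delta$.
\end{lemma}

\subsection{Removal of surplus candidates}
Repeating Lemma \ref{lem:refine} would make the list grow too quickly, so we shorten it after each use. We return to the original scans. For a unit vector $u$ and $x>0$, Chebyshev's inequality and a union bound over subsets give
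\begin{equation}
\label{eq:majority}
\Prob\big(\langle u,y_j-z\rangle\geq x\text{ for at least half of }j=1,\dots,t\mid\theta\big)\leq(2\sigma/x)^t .
\end{equation}
By (\ref{eq:t}), the right side is at most $\alpha/8$ when $x\geq\eta/28$.

\begin{lemma}
\label{lem:prune}
Given a finite list and $x\geq\eta/28$, we can select at most $2/\alpha$ of its elements so that, with probability at least $1-\delta$, every dense vector within $x$ of the list is within $7x$ of the selection. The cost is polynomial in the length of the list and the other parameters.
\end{lemma}
\begin{proof}
Choose a maximal subset with pairwise distances greater than $6x$. If it has at most $2/\alpha$ elements, return it. Otherwise hold a vote among $\lfloor2/\alpha\rfloor+1$ of its elements. A pixel votes for $b$ if, for each rival $b'$, more than half of its first $t$ scans are strictly closer to $b$ than to $b'$. No pixel votes twice, so some element gets the votes of less than a fraction $\alpha/2$ of the pixels. Delete it from the list and start again.

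Suppose $\|b-a\|\leq x$ with $a$ dense. A pure pixel has $\|z-b\|\leq2x$. A scan of it that is not strictly closer to $b$ than to $b'$ must deviate from $z$ by at least $x$ in the direction of $b'-b$. By (\ref{eq:majority}), the pixel votes for $b$ with probability at least $1-(2/\alpha)(\alpha/8)=3/4$. The expected share of $b$ is thus at least $3\alpha/4$. By Chebyshev's inequality, polynomially many voters per round ensure, with probability $1-\delta$, that no such $b$ is ever deleted. Every surviving element is within $6x$ of the returned subset.
\end{proof}

\section{The connection between scans and accuracy}
\label{sec:scans}
\subsection{A sufficient number of scans}
\begin{thm}
\label{thm:main}
There are absolute constants $c_0>0$ and $C\in\mathbb N$ with the following property. Assume (\ref{eq:model}) with $L\geq CL_*$. Given $\alpha,\sigma,\eta,\delta$, a randomized algorithm returns at most $2/\alpha$ vectors such that, with probability at least $1-\delta$, every dense vector is within $\eta$ of one of them. It uses $\mathrm{poly}(m,1/\alpha,1/\delta)$ pixels and $\mathrm{poly}(m,L,1/\alpha,1/\delta)$ operations.
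\end{thm}
\begin{proof}
If $\lambda\geq\lambda_0$, then $10t=O(L_*)$. If $\lambda<\lambda_0$, we first average the scans in groups of $\lceil\lambda_0^2/\lambda^2\rceil$, which raises the ratio to at least $\lambda_0$. We then need $O(\lambda^{-2}\log(2/\alpha))$ original scans, and this is again $O(L_*)$. So we may assume $\lambda\geq\lambda_0$.

Let $\mathcal A$ be a maximal set of dense vectors with pairwise distances greater than $2\rho$. Their sets of pure pixels are disjoint, so $|\mathcal A|\leq1/\alpha$. Every dense vector is within $2\rho\leq\eta/2$ of $\mathcal A$.

We maintain a list and a radius $R$ such that each $a\in\mathcal A$ is within $R$ of the list. Begin with $R=\eta+\sigma\sqrt{2m}$. The first scan of a random pixel is within $R$ of $a$ with probability at least $\alpha/2$, so polynomially many first scans form a valid list with probability $1-\delta/2$. While $R>\eta/2$, apply Lemma \ref{lem:refine} to every element and then Lemma \ref{lem:prune}, with $x=R/14$, to the union of the results. This gives a list of length at most $2/\alpha$ that is valid for $R/2$.

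The loop ends after $O(\log(2m))$ rounds, with $R\leq\eta/2$. The number of calls to the two lemmas is polynomial and does not depend on the failure probability allowed in each call. A union bound over the calls and over $\mathcal A$ completes the proof.
\end{proof}

\subsection{A necessary number of scans}
One might hope that additional pixels could make up for missing scans. The next theorem, proved in the appendix, shows that polynomially many cannot.

\begin{thm}
\label{thm:lower}
Fix an integer $k\geq1$, let $\alpha$ be sufficiently small in terms of $k$, and suppose
\[ 1\leq L\leq\frac{\log(1/\alpha)}{6\log(1+\eta^2/\sigma^2)} . \]
There is a dimension $m=O_k(1/\alpha)$ such that every procedure that reads at most $\alpha^{-k}$ pixels and returns at most $k/\alpha$ vectors fails on some population satisfying (\ref{eq:model}): with probability at least $1/2$, a dense vector is farther than $\eta$ from the output. The population can be chosen to have non-negative, identically distributed scans whose bands are independent given $\theta$.
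\end{thm}

\section{From candidates to endmembers}
\label{sec:select}
Now suppose all clean spectra lie in the convex hull $K$ of dense endmembers $a_1,\dots,a_r$, $r\geq2$. Let $\Delta$ be an upper bound for the diameter of $K$, let $\omega>0$ be a lower bound for the distance from each $a_i$ to the convex hull of the others, and put $\kappa=\Delta/\omega$. The list of Theorem \ref{thm:main} may contain unphysical vectors far from $K$. We repair this by averaging pixels that are extreme in a given direction, as in \cite{BK}, inside a perceptron iteration. We then apply a selection rule of \cite{AGKM}.

\begin{thm}
\label{thm:select}
Under the assumptions of Theorem \ref{thm:main}, at a cost that is also polynomial in $1+\Delta/\eta$, we can compute a matrix $Y$ with at most $2/\alpha$ columns, each a convex combination of observed scans, such that the following hold with probability at least $1-\delta$.
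\begin{enumerate}
\item Every column is within $\eta$ of $K$, and every endmember is within $8\eta$ of a column.
\item If $\omega>224\kappa\eta$, then without knowing $r$ we can select exactly $r$ columns, one within $56\kappa\eta$ of each endmember.
\end{enumerate}
\end{thm}
\begin{proof}
As before we may assume $\lambda\geq\lambda_0$. Let $b$ be in the list of Theorem \ref{thm:main} and let $u$ be a unit vector. Mark a pixel if more than half of its first $t$ scans satisfy $\langle u,b-y_j\rangle\leq3\eta$. Let $p$ be the average of $y_{t+1}$ over the first $N$ marked pixels. If $\lceil8N/\alpha\rceil$ pixels do not supply that many, discard $b$. The vector $p^*=\E[z\mid\text{marked}]$ lies in $K$, and an average over $N$ marked pixels estimates it with mean squared error at most $(\Delta^2+m\sigma^2)/N$. For polynomial $N$ we may thus assume $\|p-p^*\|\leq\eta$ in all calls.

Suppose $\|b-a_i\|\leq\eta$. By (\ref{eq:majority}), a pixel is marked with probability at least $3\alpha/4$, so we may also assume that $b$ is never discarded. Put $x=\langle u,b-z\rangle-3\eta$. If $x\geq\eta$, the pixel is marked with probability at most $(2\sigma/x)^t$, and $x(2\sigma/x)^t\leq\alpha\eta/8$. Therefore $\E[x\mid\text{marked}]\leq2\eta$, and
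\[ \langle u,b-p\rangle\leq6\eta,\qquad \|b-p\|\leq\Delta':=\Delta+2\eta . \]
Generate $p_1,p_2,\dots$ in this way, using for $p_{n+1}$ the direction of $S_n=\sum_{j\leq n}(b-p_j)$, or any direction if $S_n=0$. Then $\|S_{n+1}\|^2\leq(\|S_n\|+6\eta)^2+\Delta'^2$, and induction gives $\|S_n\|\leq6n\eta+\Delta'\sqrt n$. For $n=\lceil(\Delta'/\eta)^2\rceil$, the average of $p_1,\dots,p_n$ is within $7\eta$ of $b$. These averages, over all $b$ that are not discarded, are the columns of $Y$. Each is within $\eta$ of $K$ by convexity. This proves the first claim.

For the second, put $\varepsilon_0=8\eta$ and let $Y_i$ be a column within $\varepsilon_0$ of $a_i$. Call a column {\it exposed} if it is farther than $2\varepsilon_0$ from the convex hull of the columns that are farther than $6\kappa\varepsilon_0$ from it. A column farther than $7\kappa\varepsilon_0$ from all endmembers is not exposed, since that hull contains every $Y_i$.

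On the other hand, a column farther than $6\kappa\varepsilon_0$ from $Y_i$ is within $\varepsilon_0$ of a convex combination $\sum_jc_ja_j$ that is farther than $4\kappa\varepsilon_0$ from $a_i$. This forces $1-c_i>4\varepsilon_0/\omega$. The last inequality is preserved under convex combinations, and it implies $\|\sum_jc_ja_j-a_i\|\geq(1-c_i)\omega>4\varepsilon_0$. Hence $Y_i$ is exposed. Since $\omega>28\kappa\varepsilon_0$, a maximal set of exposed columns with pairwise distances greater than $14\kappa\varepsilon_0$ contains exactly one column for each endmember.
\end{proof}

\section{An extended model for a single scan}
\label{sec:single}
\subsection{Error model}
In hyperspectral imaging we typically see one vector $x=z+\xi$ per pixel. We assume that, given $\theta$, the entries of $\xi$ are independent with mean zero and variance at most $\sigma^2$. Their distributions are unknown and may depend on the band, the pixel and the signal.

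Theorem \ref{thm:lower} with $L=1$ shows that these assumptions alone leave an error of order at least $\sigma\alpha^{-1/12}$. We will exploit the redundancy between bands. Suppose the clean spectra have norm at most $\Lambda$ and lie in an unknown subspace of dimension at most $r$, such as the span of the endmembers. Let $\Pi$ be the orthogonal projection onto it. The {\it leverage} $\mu=\max_i\Pi_{ii}$ is about $r/m$ when the subspace is spread evenly over the bands.

\begin{thm}
\label{thm:single}
Let $L=C\lceil\log_2(2/\alpha)\rceil$ and suppose $\mu\leq1/(9L\log(3Lr))$. Then from one observation per pixel we can meet the guarantees on list length and distances in Theorem \ref{thm:main}, and in the setting of Section \ref{sec:select} those of Theorem \ref{thm:select}, with
\[ \eta=\sigma\sqrt{3L}=O\big(\sigma\sqrt{\log(2/\alpha)}\big). \]
The cost is as in those theorems, with an additional polynomial dependence on $1+\Lambda/\sigma$.
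\end{thm}

\subsection{Producing scans from groups of bands}
We prove Theorem \ref{thm:single} by reconstructing the whole spectrum from each of $L$ disjoint groups of bands. Splitting coordinates at random into views goes back at least to \cite{AHK}, and our first step is a stable form of the minimum trace factor analysis in \cite{SCPW}.

Let $\Sigma=\E[zz^T]$. Off the diagonal, $\E[x_ix_j]=\Sigma_{ij}$ and $\E[x_i^2x_j^2]\leq(\Lambda^2+\sigma^2)^2$. So we can estimate the off-diagonal part of $\Sigma$ to Frobenius error $\varepsilon_1$, with probability $1-\delta/4$, for any inverse polynomial value of $\varepsilon_1/\sigma^2$. Let $\hat\Sigma$ have minimal trace among the positive semidefinite matrices whose off-diagonal part is within $\varepsilon_1$ of this estimate. Since $\Sigma$ is feasible,
\[ \hat\Sigma-\Sigma=\diag(f)+E,\qquad \|E\|_F\leq2\varepsilon_1,\qquad \textstyle\sum_if_i\leq0 . \]
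Let $Q=I-\Pi$ and $\Omega_{ij}=Q_{ij}^2$. The matrix $Q(\hat\Sigma-\Sigma)Q=Q\hat\Sigma Q$ has a non-negative diagonal, so $(\Omega f)_i\geq-2\varepsilon_1$. Each row of $I-\Omega$ has absolute sum $1+Q_{ii}-2Q_{ii}^2\leq3\mu\leq1/3$. Hence $\Omega^{-1}$ has absolute row sums at most $3/2$, and $w=\Omega^{-1}\mathbf1$ has entries in $[1/2,3/2]$. From $\langle w,\Omega f\rangle=\sum_if_i\leq0$ we get $\|\Omega f\|_\infty\leq6m\varepsilon_1$. It follows that $\|f\|_\infty\leq9m\varepsilon_1$ and
\begin{equation}
\label{eq:Sigma}
\|\hat\Sigma-\Sigma\|\leq11m\varepsilon_1 .
\end{equation}

Assign every band to one of $L$ groups uniformly at random. Put $\varepsilon_2=66m^2L\varepsilon_1$. For each group $j$ we look for an $m\times m$ matrix $T_j$ whose columns outside the group vanish and which satisfies the convex constraints
\begin{equation}
\label{eq:Tj}
\|T_j\|^2\leq2L,\qquad \tr\big((T_j-I)\hat\Sigma(T_j-I)^T\big)\leq\varepsilon_2 .
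\end{equation}
The first constraint gives $\|T_j-I\|_F^2\leq6mL$. By (\ref{eq:Sigma}), the trace in (\ref{eq:Tj}) then differs from $\E\|T_jz-z\|^2$ by at most $\varepsilon_2$.

To see that solutions exist, we use the matrix Chernoff bound \cite{Tropp}: if independent positive semidefinite matrices of order at most $r$ have norm at most $\mu$ and their sum has mean $\nu I$, then the sum has an eigenvalue below $\nu/2$ with probability at most $re^{-\nu/(8\mu)}$. Write $\Pi=UU^T$ with $U^TU=I$, and let $U_j$ be $U$ with the rows outside group $j$ set to zero. With probability at least $1/2$, $U_j^TU_j\succeq I/(2L)$ for all $j$. In that case $T_j=U(U_j^TU_j)^{-1}U_j^T$ fixes every clean spectrum and solves (\ref{eq:Tj}). After $O(\log(2/\delta))$ random partitions we thus have, with probability $1-\delta/4$, solutions for all $j$. Any solutions satisfy $\E\|T_jz-z\|^2\leq2\varepsilon_2$.

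For each new pixel define $y_j=T_jx+\sigma g_j$, with independent standard Gaussian vectors $g_j$. Given $\theta$, these are independent and have covariance at most $3L\sigma^2I=\eta^2I$. The shifted vectors $y_j-(T_jz-z)$ satisfy (\ref{eq:model}) exactly, with noise level $\eta$, and for this noise level $L=CL_*$. Because of the Gaussian term, the shifts change the distribution of a pixel by at most
\[ \sum_j\frac{\E\|T_jz-z\|}{2\sigma}\leq\frac{L\sqrt{2\varepsilon_2}}{2\sigma} \]
in total variation. Run the algorithms of Theorems \ref{thm:main} and \ref{thm:select} on the $y_j$ with failure probability $\delta/4$. The number of pixels they read does not depend on $\varepsilon_1$, so we can choose $\varepsilon_1$ to make the total change at most $\delta/4$. This proves Theorem \ref{thm:single}.

\subsection{The noise threshold}
For bounded $\kappa$ and $\alpha\geq1/\mathrm{poly}(r)$, Theorem \ref{thm:single} recovers the endmembers when $\sigma$ is below a constant times $\omega/\sqrt{\log r}$. This order cannot be improved, even with Gaussian noise and no mixed pixels. Regev and Vijayaraghavan \cite{RV} proved the corresponding fact for Gaussian mixtures. The following version meets our other assumptions, and a short proof is in the appendix.

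\begin{lemma}
\label{lem:code}
For every $k$ there is $c>0$ with the following property. For $r$ a large power of two there are two sets of $r$ non-negative endmembers, with $\omega=c\sigma\sqrt{\log r}$, $\kappa=20$ and arbitrarily small leverage, that are more than $2\omega$ apart from each other. If pixels are uniformly chosen endmembers plus $N(0,\sigma^2I)$ noise, the two distributions of $r^k$ pixels have total variation distance at most $1/r$.
\end{lemma}

\section{Future research}
We have shown that repeated spectra can be identified in polynomial time from an optimal number of scans, and that separable NMF can be solved at the optimal noise level when only a variance bound is known. The results are theoretical. The constants are very large and we have not implemented the method, so a practical version is the most obvious next step. It would also be interesting to find the weakest condition on the leverage in Theorem \ref{thm:single} and the best dependence on $\kappa$ in Theorem \ref{thm:select}.

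\appendix
\section*{Proof of Lemma \ref{lem:small}}
\begin{proof}
We start with a linear function $W$ of one vector, scaled so that $\E W^2=1$. Write $W=b+\xi+\varsigma g$, where $b$ is a constant, $\xi$ has mean zero and variance at most $\varsigma^2$, and $g$ is an independent standard Gaussian. If $\varsigma\geq1/2$, the density of $W$ is at most one. If $\varsigma<1/2$, then $b^2\geq1-2\varsigma^2>1/2$, so every point of $[-1/5,1/5]$ is at least $1/2$ away from $b$. On this interval the density is at most
\[ \frac{\Prob(|\xi|>1/4)+e^{-1/(32\varsigma^2)}}{\varsigma\sqrt{2\pi}}\leq\frac{16\varsigma}{\sqrt{2\pi}}+\frac4{\sqrt{2\pi e}}<5 . \]
In both cases $\Prob(|W|\leq x)\leq10x$ for all $x>0$. Therefore
\[ \E|W|^{-1/2}\leq\int_0^\infty\min(1,10/x^2)\,dx=2\sqrt{10}<7 . \]
A non-negative quadratic form in one vector that has mean one is a convex combination of such squares $W^2$. Since $x\mapsto x^{-1/4}$ is convex, every non-negative quadratic form $N$ with $\E N>0$ satisfies $\E N^{-1/4}\leq7(\E N)^{-1/4}$.

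Now let $N_j=\E[q^2\mid y_1,\dots,y_j]$. Given $y_1,\dots,y_{j-1}$, this is a non-negative quadratic form in $y_j$ with mean $N_{j-1}$. By induction $N_j>0$ almost surely and $\E N_j^{-1/4}\leq7^jN_0^{-1/4}$. For $j=n$ this reads $\E|q|^{-1/2}\leq7^n(\E q^2)^{-1/4}$, and Markov's inequality gives the lemma.
\end{proof}

\section*{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Put $n=4k$, $g=8kn2^n$ and $q=\lfloor1/(2^nn^2\alpha)\rfloor$. We use $ng+1$ blocks of $q$ bands each, so $m\geq4k/\alpha$ for small $\alpha$. A state is a set $J$ of bands. Let $p=1/(1+3\eta^2/\sigma^2)$. In every scan the bands in $J$ are on, and each other band is on independently with probability $p$. A band reads $\sigma/\sqrt{p(1-p)}$ when it is on and zero otherwise. Then (\ref{eq:model}) holds, and the clean spectra $a_i$ of the states $\{i\}$ have pairwise distances $\sqrt6\,\eta>2\eta$.

Take the distribution of the $L$ scans in state $\emptyset$ as a reference. The density in state $J$ is $\prod_{i\in J}f_i$, where $f_i=p^{-L}$ if band $i$ is on in all scans and $f_i=0$ otherwise. Under the reference distribution the $f_i$ are independent, with mean one and variance at most
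\[ p^{-L}\leq(1+\eta^2/\sigma^2)^{3L}\leq\alpha^{-1/2}. \]

Define a population $\nu_0$ as follows. Choose $j$ uniformly from $\{1,\dots,n\}$, choose $jg+1$ blocks uniformly, and choose one band uniformly in each. For a band $i$ and $0\leq j\leq n$, let $\nu_{i,j}$ be the distribution of the state that consists of $i$ and one uniform band from each of $jg$ uniformly chosen other blocks. Under $\nu_0$, the probability of drawing a given $j$ and having $i\in J$ is at least $1/(n^2q)\geq2^n\alpha$, and the conditional distribution is $\nu_{i,j}$. Consequently
\[ \nu_i=\nu_0+\alpha\sum_{j=0}^n(-1)^j\binom nj\nu_{i,j} \]
is a probability distribution. It gives mass $\alpha$ to $\{i\}$, so $a_i$ is dense for $\nu_i$.

For a set $G$ of blocks, let $\bar f_G$ be the product, over the blocks in $G$, of the average of the functions $f_{i'}$ in that block. Partition the blocks that do not contain $i$ at random into sets $G_1,\dots,G_n$ of size $g$. Expanding the product shows that the densities of one pixel under $\nu_i$ and $\nu_0$ differ by the average over this partition of
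\[ \alpha f_i\prod_{j=1}^n(1-\bar f_{G_j}). \]
For a fixed partition the factors are independent under the reference distribution, and
\[ \E(1-\bar f_{G_j})^2\leq(1+\alpha^{-1/2}/q)^g-1=O_k(\alpha^{1/2}). \]
The total variation distance is therefore $O_k(\alpha^{1+n/4})=O_k(\alpha^{k+1})$ for one pixel, and $O_k(\alpha)$ for $\alpha^{-k}$ pixels.

A list of $k/\alpha\leq m/4$ vectors is within $\eta$ of at most a quarter of the $a_i$. So there is an $i$ for which the output under $\nu_0$ is within $\eta$ of $a_i$ with probability at most $1/4$. Under $\nu_i$ this probability is at most $1/4+O_k(\alpha)\leq1/2$.
\end{proof}

\section*{Proof of Lemma \ref{lem:code}}
\begin{proof}
Let $\sigma=1$ and $r=2^n$. At most $(20e)^{n/10}<2^{0.6n}$ binary words of length $2n$ have weight at most $n/10$. By a union bound over a random generator matrix, for large $n$ there is a linear code of length $2n$ and dimension $n$ such that both the code and its dual have minimum distance greater than $n/10$. Take this code and its translate by a word of weight $\lfloor n/20\rfloor$. Write their words as sign vectors and multiply by a constant $\tau\in(0,1/2)$.

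Distinct sign vectors $u,u'$ in the same set satisfy $\langle u,u-u'\rangle\geq n/5$. We may thus take $\omega=\tau n/(5\sqrt{2n})$ and $\Delta=2\tau\sqrt{2n}=20\omega$. The two sets are at distance at least $2\tau\sqrt{\lfloor n/20\rfloor}>2\omega$.

Relative to the Gaussian mixture over all sign vectors, the density of $N(\tau u,I)$ is $\prod_i(1+u_i\tanh(\tau x_i))$. Averaging over either set gives $\sum_S\pm\prod_{i\in S}\tanh(\tau x_i)$, where $S$ runs over the supports of the dual words and the empty set contributes $1$. The terms are orthogonal, and $\E\tanh^2(\tau x_i)\leq\tau^2(1+\tau^2)\leq2\tau^2$. So both chi-square divergences are at most $2^n(2\tau^2)^{n/10}$, which is below $r^{-2k-2}$ if $\tau$ is small in terms of $k$. The two distributions of one pixel then differ by at most $r^{-k-1}$ in total variation.

Finally, repeat every coordinate of the endmembers $h$ times, divide by $\sqrt h$, and add a constant vector to make them non-negative. This changes neither the distances nor the testing problem, and the leverage becomes at most $1/h$.
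\end{proof}

\end{document}
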